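# An Exact Performance Bound for Robust Multi-Task Learning with Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust multi-task learning (RMTL) models the weight matrix of $m$ regression tasks in $d$ dimensions as a matrix of rank $r$ plus $c$ outlier columns. Chen, Zhou and Ye bounded the prediction error in this model by $(1+\epsilon)$ times the approximation error, plus a remainder governed by restricted eigenvalues. In this paper, we construct an estimator whose bound needs no assumption on the task-specific designs or on the signal. With high probability, its squared error exceeds that of the best shared subspace and outlier set, chosen in hindsight, by $O(\sigma^2\{rd\log(e+m/d)+c\log(em/c)+1\})$. The approximation error and the dominant variance term therefore both appear with constant one. This gives the minimax risk with its exact constant when $d$ and $c$ are $o(m)$, for all designs in which each task has rank at least $r$. We also prove that the second-order term is optimal over designs, logarithms included, when the tasks are sufficiently numerous. The main tool is a uniform inequality for Gaussian quadratic forms over algebraic families of matrices. The estimator is non-convex, and we show that no tuning of the convex RMTL program has the same guarantee.

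**Keywords:** Multi-task learning, outlier tasks, low rank, oracle inequality, minimax risk

## 1. INTRODUCTION

Multi-task learning improves prediction by sharing information among related tasks. When some tasks are unrelated to the rest, the learner must find both the shared structure and the exceptions. Chen, Zhou and Ye [8] address this with a trace norm penalty and a group-sparse penalty. Their main result (Theorem 4.1 of [8]) bounds the average prediction error by

$$(1+\epsilon)\,(\text{approximation error})+\mathcal E(\epsilon)\left(\frac{\alpha^2}{\kappa_1^2(2r)}+\frac{\beta^2}{\kappa_2^2(c)}\right),\tag{1}$$

where $\alpha,\beta$ are regularization parameters and $\kappa_1,\kappa_2$ are restricted eigenvalues, assumed positive.

Later work obtained better rates in several settings. In [1], rate-optimal bounds for low-rank plus column-sparse matrices are derived under curvature and spikiness conditions, and [17] treats matrix completion with bounded entries. In [13, 26], low-rank task relations and outlier tasks are studied for well-conditioned tasks. Recent papers consider contamination with heterogeneity [27], tasks near a common vector without eigenvalue lower bounds [16], and sharp rates for the shared subspace [7]. Without outliers, [18] obtains leading constant one under a condition on the design, and [6] needs no such condition when all tasks have the same design. For general designs, [23, 25] give the rate $r(d+m)$ up to logarithmic factors, with restrictions on, or dependence on, the size of the signal. The prediction bounds in these works control the dominant variance term only up to a constant or logarithmic factor.

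Exact comparisons with an oracle are known in the aggregation of linear smoothers. Competing with $M$ smoothers costs $O(\sigma^2\log M)$ [21, 10, 4], and [11] allows general families at a Kullback–Leibler cost. In [5], an ordered continuum of smoothers is aggregated at constant cost. In [24], the task covariance of a multi-task ridge estimator is selected under a common design. The smoothers needed here form an unordered continuum with $rd$ parameters, and their dependence on these parameters can be arbitrarily ill-conditioned.

In this paper, we determine the cost of competing with this family. For all designs and all mean vectors, our estimator has expected total squared error at most

$$\text{approximation error}+\sigma^2q+O\Big(\sigma^2\Big\{rd\log\Big(e+\frac md\Big)+c\log\frac{em}{c}+1\Big\}\Big).$$

Here $q\le rm+c\min(n,d)$ is the number of coefficients left to fit once the subspace and the outliers are known, and $n$ is the sample size per task. The estimator is not told $r$ or $c$. We first prove a uniform inequality for quadratic forms (Lemma 4.3) and derive the performance bound from it (Theorem 4.1). We then show that the term $\sigma^2q$ is necessary for every design, and that the last term is necessary for some designs (Theorem 5.1). The improvement is statistical: we do not give a polynomial-time algorithm.

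**Notation.** Let $\mathbb N_m=\{1,\dots,m\}$. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and trace norms. The sum of the column norms of $S$ is $\|S\|_{1,2}$, and $\mathcal C(S)$ indexes its non-zero columns. We set $0\log(a/0)=0$.

## 2. ROBUST MTL FRAMEWORK

Task $i\in\mathbb N_m$ has a fixed design $X_i\in\mathbb R^{d\times n}$ of rank $\rho_i$ and responses

$$y_i=f_i+\delta_i\in\mathbb R^n.$$

The vectors $f_i$ are arbitrary. The $\delta_i$ are independent $\mathcal N(0,\sigma^2I_n)$, and $\sigma$ is known, as in the tuning rule of [8]. Let $T=nm$, and stack these vectors into $y,f,\delta\in\mathbb R^T$. For $W=[w_1,\dots,w_m]$, put $\mathcal X(W)=(X_i^\top w_i)_{i\le m}$. We work with total squared errors; dividing by $T$ gives the normalization of [8]. The convex RMTL program is

$$\min_{L,S}\ \frac1T\|y-\mathcal X(L+S)\|^2+\alpha\|L\|_*+\beta\|S\|_{1,2}.\tag{2}$$

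A *structure* is a triple $\theta=(r,U,J)$ with $0\le r\le d$, $U\in\mathbb R^{d\times r}$ and $J\subseteq\mathbb N_m$. Given $\theta$, fit each related task by ridge regression on the shared features $U$, and each outlier task by least squares:

$$\begin{aligned}
l_i&=U(I+U^\top X_iX_i^\top U)^{-1}U^\top X_iy_i,& s_i&=0&&(i\notin J),\\
l_i&=0,& s_i&=(X_i^\top)^{+}y_i&&(i\in J).
\end{aligned}$$

Call the resulting matrices $L_\theta,S_\theta$. Their fitted values are $H_\theta y$, where

$$H_\theta=\Pi_J+Z(I+Z^\top Z)^{-1}Z^\top.\tag{3}$$

Here $\Pi_J$ is the orthogonal projection onto $\bigoplus_{i\in J}\operatorname{range}(X_i^\top)$. The matrix $Z\in\mathbb R^{T\times rm}$ is block diagonal, with block $X_i^\top U$ for $i\notin J$ and block zero for $i\in J$. Thus $Z$ is linear in $U$, and $0\preceq H_\theta\preceq I$.

This family covers two cases of interest.

*Least squares with a known structure.* Replace $U$ by $\lambda U$ and let $\lambda\to\infty$. Then $H_\theta$ tends to the projection $P_{U,J}$ onto $\operatorname{range}(\Pi_J)\oplus\operatorname{range}(Z)$, whose rank is at most

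$$q(r,J)=\sum_{i\notin J}\min(r,\rho_i)+\sum_{i\in J}\rho_i.\tag{4}$$

For generic $U$ the rank equals $q(r,J)$.

*RMTL with refitted outliers.* Let $(L,S)$ solve Eq. (2) with $\alpha>0$, and choose $U$ with $\operatorname{rank}(L)$ columns such that $UU^\top=\frac{2}{\alpha T}(LL^\top)^{1/2}$. As in [2], the optimality condition for $L$ gives $l_i=UU^\top X_i(y_i-X_i^\top l_i)$ for $i\notin\mathcal C(S)$. This is the ridge equation. After the tasks in $J=\mathcal C(S)$ are refitted by least squares, the fitted values are therefore $H_\theta y$ for a data-dependent $\theta$.

## 3. AGGREGATION METHOD

In this section, we define the estimator and simplify the associated optimization problem.

### 3.1 Midpoint Estimator

The cost of a structure with rank parameter $r$ and $c=|J|$ outliers is

$$h(\theta)=h(r,c)=rd\log\Big(30+\frac{60m}{d}\Big)+c\log\frac{e^2m}{c}+1.\tag{5}$$

Define

$$\begin{aligned}
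C(\theta)&=\|y-H_\theta y\|^2+2\sigma^2\operatorname{tr}H_\theta+190\,\sigma^2h(\theta),\\
Q(\theta,\theta')&=\tfrac12C(\theta)+\tfrac12C(\theta')-\tfrac18\|H_\theta y-H_{\theta'}y\|^2.
\end{aligned}$$

Choose $(\theta_1,\theta_2)$ with $Q(\theta_1,\theta_2)\le\inf Q+\sigma^2$, and set

$$\widehat L=\tfrac12(L_{\theta_1}+L_{\theta_2}),\qquad \widehat S=\tfrac12(S_{\theta_1}+S_{\theta_2}),\qquad \widehat f=\mathcal X(\widehat L+\widehat S).\tag{6}$$

For each $y$, the function $Q$ is bounded and is continuous in $(U,U')$. A measurable choice is obtained by taking the first admissible pair in an enumeration of the structures with rational entries.

The criterion is that of $Q$-aggregation [10, 4], restricted to midpoints. The use of two-point combinations goes back to [3], and midpoints are used in [15].

### 3.2 Selection of the Outlier Tasks

The sets $J,J'$ need not be enumerated. All their contributions to $Q$ are additive over tasks, except for the terms

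$$c\log(e^2m/c)=\inf_{\lambda\in\mathbb R}\{\lambda c+me^{1-\lambda}\}.$$

Once $U,U'$ and two scalars $\lambda,\lambda'$ are fixed, each task independently takes the best of its four membership options. What remains is a non-convex problem in $(r+r')d+2$ real variables, a number that does not grow with $m$.

## 4. THEORETICAL ANALYSIS

In this section, we derive the performance bound for Eq. (6). In all proofs we rescale so that $\sigma=1$. The symbol $\xi$ denotes a standard Gaussian vector in $\mathbb R^T$. All suprema can be restricted to countable dense sets, so they are measurable.

### 4.1 Basic Properties of the Smoothers

The matrix $H_\theta$ has no modulus of continuity in $U$ that is uniform over designs. We use instead the fact that it is a rational function of $U$. Recall that the degree of a $k$-dimensional complex variety is the number of points in which it meets a generic affine subspace of codimension $k$. The first lemma follows from classical volume estimates and is proved in the Appendix.

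**LEMMA 4.1.** *Let $V\subseteq\mathbb C^T$ be an irreducible algebraic variety of dimension $k$ and degree $D$ that contains a real point. Then*

$$\mathbb E\sup_{v\in V\cap\mathbb R^T}\exp\big(\langle\xi,v\rangle-\|v\|^2\big)\le2^kD.$$

Unlike the covering bounds for real algebraic sets in [28], this estimate does not involve the ambient dimension. We apply it to the images of a fixed vector under differences of smoothers.

**LEMMA 4.2.** *Fix $(r,J)$ and $(r',J')$. Let $\mathcal A$ be the set of matrices $H_{(r,U,J)}-H_{(r',U',J')}$ as $U,U'$ vary, and put $K=(r+r')d\log\big(4e(1+2m/d)\big)$. For all $g\in\mathbb R^T$ and $a_1,a_2\in\mathbb R$, writing $B=a_1A+a_2A^2$, we have*

$$\mathbb E\sup_{A\in\mathcal A}\exp\big(\langle\xi,Bg\rangle-\|Bg\|^2\big)\le e^K.\tag{7}$$

PROOF. If $r+r'=0$, then $\mathcal A$ has one element and the claim is immediate. Otherwise put $p=(r+r')d$ and $N=2(r+r')m$, and regard $u=(U,U')$ as a point of $\mathbb C^p$. Let $Z,Z'$ be the matrices in Eq. (3), with transposes taken without conjugation. Let $\Omega$ be the Zariski open set on which $I+Z^\top Z$ and $I+Z'^\top Z'$ are invertible. It contains $\mathbb R^p$.

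The map $\psi(u)=Bg$ is rational and is defined on all of $\Omega$. The Zariski closure $V$ of its image is irreducible, of dimension $k\le p$. We bound its degree $D$. If $k=0$, then $D=1$, so suppose $k\ge1$.

Introduce unknowns $b=(b_1,b_1',b_2,b_2')\in\mathbb C^N$, and abbreviate

$$z_0=g,\qquad z_j=(\Pi_J-\Pi_{J'})z_{j-1}+Zb_j-Z'b_j'\quad(j=1,2).$$

Each $z_j$ has degree at most one in $u$ and at most one in $b$. Consider the $N$ scalar equations

$$(I+Z^\top Z)b_j=Z^\top z_{j-1},\qquad (I+Z'^\top Z')b_j'=Z'^\top z_{j-1}\quad(j=1,2).\tag{8}$$

They have degree at most two in $u$ and at most one in $b$. For $u\in\Omega$ they determine $b$ uniquely, and then $\psi(u)=a_1z_1+a_2z_2$.

Take a point of $\Omega$ at which the Jacobian of $\psi$ has rank $k$. Keep $k$ coordinates of $u$ whose Jacobian columns are independent there, and freeze the others. The restricted map has Zariski dense image in $V$. Its fibers are therefore finite and non-empty over a dense Zariski open subset of $V$. A generic affine subspace of codimension $k$ meets $V$ in $D$ points, all in this subset.

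Append to Eq. (8) the $k$ equations that place $a_1z_1+a_2z_2$ in this subspace. The resulting system has $k+N$ equations in $k+N$ unknowns. Its solutions with $u\in\Omega$ are finite in number, hence isolated, and there are at least $D$ of them. By the multihomogeneous Bézout theorem [22], the number of isolated solutions is at most the coefficient of $x_1^kx_2^N$ in $(2x_1+x_2)^{k+N}$. Hence $D\le2^k\binom{k+N}{k}$. For every $k\ge0$ we obtain

$$2^kD\le4^p\binom{p+N}{p}\le\big(4e(1+N/p)\big)^p=e^K.$$

Lemma 4.1 completes the proof. □

In Eq. (7), the vector $g$ is fixed. The estimator applies the smoothers to the noisy data themselves, so we must also control quadratic forms. The next lemma does so at the same cost $K$. Its proof uses decoupling followed by a self-bounding step, a strategy familiar from [19].

**LEMMA 4.3.** *Let $\mathcal A$ be a non-empty set of symmetric matrices with $\|A\|_2\le1$ that satisfies Eq. (7) for all $g,a_1,a_2$, with $K\ge0$. Fix $f\in\mathbb R^T$, put $y=f+\xi$, and define*

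$$G(A)=2\langle\xi,Ay\rangle-2\operatorname{tr}A-\tfrac14\|Ay\|^2.$$

*For every $x>0$, with probability at least $1-e^{-x}$,*

$$\sup_{A\in\mathcal A}G(A)\le190(K+x).$$

PROOF. Let $R=\sup_A(\|A\xi\|^2-2\|A\|_F^2)$. Since $R\le\|\xi\|^2$, the expectation $\mathbb Ee^{R/8}$ is finite. Let $B=a_1A+a_2A^2$ with $|a_1|+|a_2|\le1$, so that $\|Bg\|\le\|Ag\|$ for every $g$. For $0<\lambda\le1/8$, define

$$\Psi(\lambda)=\mathbb E\sup_A\exp\big\{\lambda(\xi^\top B\xi-\operatorname{tr}B)-8\lambda^2\|A\|_F^2\big\}.$$

Let $\xi'$ be an independent copy of $\xi$. By Jensen's inequality, replacing $\operatorname{tr}B$ by $\xi'^\top B\xi'$ can only increase this expectation. The vectors $\zeta=(\xi-\xi')/\sqrt2$ and $\zeta'=(\xi+\xi')/\sqrt2$ are independent and standard Gaussian. The new exponent is

$$\langle\zeta,2\lambda B\zeta'\rangle-8\lambda^2\|A\|_F^2\le\Big[\langle\zeta,2\lambda B\zeta'\rangle-\|2\lambda B\zeta'\|^2\Big]+4\lambda^2\Big[\|A\zeta'\|^2-2\|A\|_F^2\Big].$$

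Take the supremum of each bracket, condition on $\zeta'$, and apply Eq. (7) with $g=2\lambda\zeta'$. This gives

$$\Psi(\lambda)\le e^K\,\mathbb Ee^{4\lambda^2R}.\tag{9}$$

For $B=A^2$ and $\lambda=1/8$, the left side equals $\mathbb Ee^{R/8}$. Thus $\mathbb Ee^{R/8}\le e^K(\mathbb Ee^{R/8})^{1/2}$, that is, $\mathbb Ee^{R/8}\le e^{2K}$. Returning to Eq. (9) with general $B$ and using Jensen's inequality, we get

$$\Psi(\lambda)\le\exp\{(1+64\lambda^2)K\}.\tag{10}$$

Expanding $y=f+\xi$ gives $G=G_1+G_2$, where

$$\begin{aligned}
G_1(A)&=25\langle\xi,B_1f\rangle-\tfrac14\|Af\|^2,& B_1&=\tfrac1{25}\big(2A-\tfrac12A^2\big),\\
G_2(A)&=\tfrac94(\xi^\top B_2\xi-\operatorname{tr}B_2)-\tfrac14\|A\|_F^2,& B_2&=\tfrac19(8A-A^2).
\end{aligned}$$

Since $\|B_1f\|\le\|Af\|/10$, Eq. (7) yields $\mathbb E\exp(\sup G_1/25)\le e^K$. Eq. (10) with $B=B_2$ and $\lambda=1/72$ yields $\mathbb E\exp(\sup G_2/162)\le e^{82K/81}$. By Hölder's inequality with weights $25/187$ and $162/187$,

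$$\mathbb E\exp(\sup G/187)\le e^{189K/187}.$$

Markov's inequality now gives $\sup G\le189K+187x$ with probability at least $1-e^{-x}$. □

### 4.2 Performance Bound

We now state the main result. Part (a) compares $\widehat f$ with the realized error of every structure, including structures chosen with knowledge of both $f$ and $y$. Parts (b) and (c) have the form of Eq. (1).

**THEOREM 4.1.** *Let $m,n,d\ge1$. Let the designs $X_1,\dots,X_m$ and the mean vector $f$ be arbitrary. For every $t>0$, the estimator in Eq. (6) satisfies the following.*

*(a) With probability at least $1-e^{-t}$,*

$$\|\widehat f-f\|^2\le\inf_\theta\Big\{\|H_\theta y-f\|^2+382\,\sigma^2h(\theta)\Big\}+190\,\sigma^2t.\tag{11}$$

*(b) With probability at least $1-2e^{-t}$,*

$$\|\widehat f-f\|^2\le\inf_{L,S}\Big\{\|\mathcal X(L+S)-f\|^2+\sigma^2\big(q+2\sqrt{qt}+400h+200t\big)\Big\}.\tag{12}$$

*(c) In expectation,*

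$$\mathbb E\|\widehat f-f\|^2\le\inf_{L,S}\Big\{\|\mathcal X(L+S)-f\|^2+\sigma^2q+600\,\sigma^2h\Big\}.\tag{13}$$

*In (b) and (c), the infimum is over all $L,S\in\mathbb R^{d\times m}$, with $q=q(\operatorname{rank}L,\mathcal C(S))$ and $h=h(\operatorname{rank}L,|\mathcal C(S)|)$ as in Eqs. (4) and (5).*

PROOF. For $c=|J|$, put $\omega(r,J)=r+c\log(e^2m/c)+1$. Since $\binom mc\le(em/c)^c$,

$$\sum_{r,J}e^{-\omega(r,J)}\le e^{-1}(1-e^{-1})^{-2}<1.$$

Since $4e^2<30$, we also have $rd\log(4e(1+2m/d))+\omega(r,J)\le h(r,c)$.

A difference of two smoothers is symmetric and has operator norm at most one. Apply Lemmas 4.2 and 4.3 to each pair $(r,J),(r',J')$, with $\xi=\delta$ and $x=\omega(r,J)+\omega(r',J')+t$. By a union bound, with probability at least $1-e^{-t}$,

$$G(H_{\theta'}-H_\theta)\le190\big(h(\theta')+h(\theta)+t\big)\quad\text{for all }\theta,\theta'.\tag{14}$$

Work on this event and take any $\theta$. Write $v=H_\theta y$, $v_j=H_{\theta_j}y$ and $A_j=H_{\theta_j}-H_\theta$. The value $Q(\theta_1,\theta_2)$ is at most $Q(\theta_1,\theta)+1$ and at most $Q(\theta,\theta_2)+1$. Adding these two inequalities gives

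$$\frac12\sum_{j=1}^2\big(C(\theta_j)-C(\theta)\big)\le\frac14\|v_1-v_2\|^2-\frac18\sum_{j=1}^2\|A_jy\|^2+2.$$

We also have the identities

$$\begin{aligned}
C(\theta_j)-C(\theta)&=\|v_j-f\|^2-\|v-f\|^2-2\langle\delta,A_jy\rangle+2\operatorname{tr}A_j+190\big(h(\theta_j)-h(\theta)\big),\\
\|\widehat f-f\|^2&=\tfrac12\|v_1-f\|^2+\tfrac12\|v_2-f\|^2-\tfrac14\|v_1-v_2\|^2.
\end{aligned}$$

Combining the three relations and using Eq. (14), we obtain

$$\|\widehat f-f\|^2-\|v-f\|^2\le\frac12\sum_{j=1}^2\big(G(A_j)-190h(\theta_j)\big)+190h(\theta)+2\le380h(\theta)+190t+2.$$

Since $h\ge1$, this proves (a).

Next fix a deterministic pair $(L,S)$. Let the columns of $U$ be a basis of the column space of $L$, and let $J=\mathcal C(S)$ and $P=P_{U,J}$. The range of $P$ contains $\mathcal X(L+S)$, so

$$\|Py-f\|^2\le\|\mathcal X(L+S)-f\|^2+\|P\delta\|^2.$$

Apply (a) to the structures $(r,\lambda U,J)$ and let $\lambda\to\infty$. With probability at least $1-e^{-t}$,

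$$\|\widehat f-f\|^2\le\|\mathcal X(L+S)-f\|^2+\|P\delta\|^2+382h+190t.\tag{15}$$

The variable $\|P\delta\|^2$ is chi-squared with at most $q$ degrees of freedom. It is therefore at most $q+2\sqrt{qt}+2t$ with probability at least $1-e^{-t}$ [20]. Taking $(L,S)$ within $1$ of the infimum in Eq. (12) proves (b). Integrating the tail bound in Eq. (15) over $t$ gives the remainder $q+382h+190$ in expectation, which proves (c). □

The number of tasks enters the remainder of Eq. (11) only through logarithms. By Section 2, the infimum there covers every RMTL solution with $\alpha>0$ and refitted outliers, however it is tuned.

Since $d\log(30+60m/d)=O(d+m)$, the whole remainder in Eq. (13) is always

$$O\big(\sigma^2\{r(d+m)+c\min(n,d)+c\log(em/c)+1\}\big).$$

For comparison, consider orthonormal features, $X_iX_i^\top=I$. The definitions in [8] give $\alpha^2\ge4\sigma^2md/T^2$ and $\kappa_1^2\le1/T$. On our scale, the remainder of Eq. (1) is then at least of order $\sigma^2md$, the risk of fitting every task separately.

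## 5. OPTIMALITY

In this section, we show that both variance terms of Eq. (13) are needed. We then examine the convex program.

### 5.1 Minimax Risk to Second Order

For a design $X=(X_1,\dots,X_m)$, $r\le\min(d,m)$ and $c\le m$, let

$$\mathcal M_X=\{\mathcal X(L+S):\operatorname{rank}L\le r,\ |\mathcal C(S)|\le c\},$$

$$R_X=\sigma^{-2}\inf_{\tilde f}\sup_{f\in\mathcal M_X}\mathbb E\|\tilde f-f\|^2,\qquad q_X=\max_{|J|\le c}q(r,J).$$

The infimum is over all estimators.

**THEOREM 5.1.** *(a) For every design,*

$$q_X\le R_X\le q_X+600\,h(r,c).$$

*In particular, $R_X/q_X\to1$ as $d/m\to0$ and $c/m\to0$, uniformly over $n$, $r\ge1$ and all designs with $\min_i\rho_i\ge r$.*

*(b) Let $1\le r<\min(n,d)$ and $s=r(d-r)+c$, and suppose that $M=\lfloor m/s\rfloor\ge5$. Then*

$$\sup_X\,(R_X-q_X)\ge\frac s2\log\frac M4-c.\tag{16}$$

*(c) If $1\le r\le d/2$, $n>r$ and $m\ge3500(r^2d+c)$, then, up to universal constants,*

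$$\sup_X\,(R_X-q_X)\asymp rd\log\frac md+c\log\frac mc.$$

PROOF. (a) For generic $U$ and a maximizing $J$, the class $\mathcal M_X$ contains the range of $P_{U,J}$, a linear space of dimension $q_X$. The minimax risk on that space is $q_X$. The upper bound follows from Eq. (13), since $q$ and $h$ are non-decreasing in their arguments. If $\min_i\rho_i\ge r\ge1$, then $q_X\ge rm$, and $h(r,c)/(rm)\to0$ in the stated limit.

(b) We construct designs for which the unknown subspace can imitate $r(d-r)$ additional outlier tasks.

*The design.* Choose $s$ disjoint blocks of $M$ tasks. Give each of the first $r(d-r)$ blocks a label in $\mathbb N_r$, using each label $d-r$ times. Tasks in these blocks inherit the label, and all other tasks get label $1$. Let $g_i=(i,i^2,\dots,i^{d-r})^\top$ and $\tau>0$. For a task $i$ with label $j$, and for $w=(v,z)\in\mathbb R^r\times\mathbb R^{d-r}$, define

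$$X_i^\top w=\big((v_l)_{l\ne j},\ v_j+g_i^\top z,\ \tau v_j\big),$$

padded with zeros if $n>r+1$. Each design has rank $r+1$, so $q_X=rm+c$. Write $\mathcal M_\tau$ and $R_\tau$ for the class and its minimax risk.

*The limiting class.* Put $\mu=\sqrt{\log(M/4)}$. Consider any target $f$ of the form

$$f_i=\big((a_{il})_{l\ne j},\ a_{ij},\ \eta_i\big).\tag{17}$$

Here the $a_{il}$ are arbitrary, and $\eta_i$ equals $\mu$ for one marked task in each block and is zero for all other tasks. We claim that there are $f^\tau\in\mathcal M_\tau$ with $f^\tau\to f$ as $\tau\to0$.

Let $J$ consist of the marked tasks in the last $c$ blocks. These can be fitted exactly by $S$. Let $I_j$ consist of the $d-r$ other marked tasks with label $j$. Take

$$U=\begin{bmatrix}I_r\\ \Gamma\end{bmatrix},\qquad \Gamma=[\gamma_1,\dots,\gamma_r],$$

where the upper block is the $r\times r$ identity. For a task $i\notin J$ with label $j$, take $l_i=Uv_i$ with $v_{il}=a_{il}$ for $l\ne j$. For $i\in I_j$, put $v_{ij}=\mu/\tau$. This task is fitted exactly if

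$$1+g_i^\top\gamma_j=\frac\tau\mu\Big(a_{ij}-\sum_{l\ne j}a_{il}\,g_i^\top\gamma_l\Big).$$

These conditions form a square linear system for $\Gamma$. At $\tau=0$ it splits into $r$ non-singular Vandermonde systems, whose solution satisfies

$$1+g_i^\top\gamma_j=\prod_{i'\in I_j}(1-i/i')\quad\text{for all }i\in\mathbb N_m.$$

The system therefore has a solution for small $\tau$, and this solution converges as $\tau\to0$. For an unmarked task with label $j$, the limit of $1+g_i^\top\gamma_j$ is non-zero. The choice

$$v_{ij}=\frac{a_{ij}-\sum_{l\ne j}a_{il}\,g_i^\top\gamma_l}{1+g_i^\top\gamma_j}$$

thus stays bounded and fits the first $r$ coordinates exactly. The last coordinate $\tau v_{ij}$ tends to zero. This proves the claim.

*A Bayes risk.* Put a prior on the targets in Eq. (17). Draw the $a_{il}$ independently with density $\Lambda^{-1}\cos^2(\pi a/(2\Lambda))$ on $[-\Lambda,\Lambda]$. Independently, mark a uniformly chosen task in each block. By the van Trees inequality, each $a_{il}$ contributes Bayes risk at least $(1+\pi^2/\Lambda^2)^{-1}$.

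Within one block, estimating $\eta$ is a single-spike problem of the kind studied in [12]. Let $p_1,\dots,p_M$ be the posterior probabilities of the spike's position. Let $\mathbb E_i$ denote expectation with the spike at $i$, and $\mathbb E_0$ expectation with no spike. The Bayes risk is $\mu^2(1-M^{-1}\sum_i\mathbb E_ip_i)$. Each likelihood ratio has second moment $e^{\mu^2}$ under $\mathbb E_0$. Using $p_i^2\le p_i$ and applying the Cauchy–Schwarz inequality twice, we get

$$\frac1M\sum_i\mathbb E_ip_i\le\frac1M\sum_i\big(e^{\mu^2}\mathbb E_0p_i\big)^{1/2}\le\big(e^{\mu^2}/M\big)^{1/2}=\frac12.$$

The total Bayes risk is thus at least $rm(1+\pi^2/\Lambda^2)^{-1}+s\mu^2/2$.

*Passing to the limit.* Let $\bar R=\sup_\tau R_\tau\le T$. Choose estimators with maximal risk at most $\bar R+\tau$ on $\mathcal M_\tau$. Project them onto a fixed ball that contains the support of the prior, and call the results $\tilde f^\tau$. Projection does not increase the distance to any $f$ in that support, and it makes the loss bounded.

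For each such $f$, the law $\mathcal N(f^\tau,I)$ converges to $\mathcal N(f,I)$ in total variation. Hence $\limsup_{\tau\to0}\mathbb E_f\|\tilde f^\tau-f\|^2\le\bar R$. By the reverse Fatou lemma, the Bayes risk is at most $\bar R$. Letting $\Lambda\to\infty$ gives $\bar R\ge rm+s\mu^2/2$, which proves Eq. (16).

(c) The upper bound follows from (a). For the lower bound, note that $m/s\ge3500>(8e^2)^2$ and $M\ge m/(2s)$. The right side of Eq. (16) is therefore at least

$$\frac s2\log\frac{m}{8e^2s}\ge\frac s4\log\frac ms.$$

The function $x\log(m/x)$ increases on $(0,m/e)$, and $s\ge\max(rd/2,c)$. Also $m/(rd)\ge\sqrt{m/d}$. It follows that

$$s\log\frac ms\ge\max\Big\{\frac{rd}{4}\log\frac md,\ c\log\frac mc\Big\}.\qquad\square$$

Thus, even without outliers, not knowing the shared subspace can cost a factor of order $\log(m/d)$ more than its number of parameters.

### 5.2 Comparison with the Convex Formulation

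The change of estimator is necessary, even under the feature normalization of [8].

**PROPOSITION 5.1.** *Let $n=d\ge2$. There are designs with all diagonal entries of $X_iX_i^\top$ equal to one, and a mean $f=\mathcal X(L)$ with $\operatorname{rank}L=1$, for which every solution of Eq. (2) has expected total squared prediction error at least $\sigma^2m(d-1)/2$. This holds for every choice of $\alpha,\beta\ge0$, including data-dependent choices.*

On the same instance, Eq. (13) gives $\sigma^2m+O(\sigma^2d\log(e+m/d))$. The proof is in the Appendix.

## 6. CONCLUSION

We have proved a performance bound for robust multi-task learning that holds for all task-specific designs and all signals. The approximation error and the oracle variance both have constant one. The remaining term is the cost of learning the shared subspace and the outlier set, and its order is optimal over designs in the range of Theorem 5.1(c). The results concern in-sample prediction under Gaussian noise of known variance, and the numerical constants in the second-order term have not been optimized. It remains open for which designs this bound can be attained in polynomial time.

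## APPENDIX

### Proof of Lemma 4.1

PROOF. The case $k=0$ is immediate, so let $k\ge1$. Identify $\mathbb C^T$ with $\mathbb R^{2T}$, with its real inner product. Let $\nu$ be the $2k$-dimensional Hausdorff measure on $V$. We use two classical facts [9, 14].

1. *Volume bounds.* Every ball of radius $\rho$ has $\nu$-measure at most $D\pi^k\rho^{2k}/k!$. If its center lies on $V$, its measure is at least $\pi^k\rho^{2k}/k!$.
2. *Stationarity.* A complex variety is locally area minimizing. Hence $\int\operatorname{div}_VF\,d\nu=0$ for every smooth, compactly supported vector field $F$, where $\operatorname{div}_V$ is the divergence along the tangent space.

By the first fact and a cutoff argument, the second extends to fields that, together with their derivatives, decay at a Gaussian rate.

We claim that for every $v\in V$ and $a\in\mathbb R^{2T}$,

$$e^{\langle a,v\rangle-\|v\|^2}\le\pi^{-k}\int e^{\langle a,z\rangle-\|z\|^2}\,d\nu(z).\tag{18}$$

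This is a Gaussian monotonicity inequality with a moving center (compare [29]), and we include its proof. Put $w=a/2-v$ and translate $V$ so that $v$ becomes the origin. Define

$$\phi_\tau(z)=\frac{\|z\|^2}{\tau}-2\langle w,z\rangle,\qquad I(\tau)=\tau^{-k}\int e^{-\phi_\tau}\,d\nu.$$

Then Eq. (18) states that $I(1)\ge\pi^k$. Let $\parallel$ and $\perp$ denote tangential and normal components. The field $F=e^{-\phi_\tau}(z/\tau+w)$ satisfies

$$\operatorname{div}_VF=2e^{-\phi_\tau}\Big(\frac k\tau-\frac{\|z^\parallel\|^2}{\tau^2}+\|w^\parallel\|^2\Big).$$

Its integral vanishes, and so

$$I'(\tau)=\tau^{-k}\int\Big(\frac{\|z\|^2}{\tau^2}-\frac k\tau\Big)e^{-\phi_\tau}d\nu=\tau^{-k}\int\Big(\frac{\|z^\perp\|^2}{\tau^2}+\|w^\parallel\|^2\Big)e^{-\phi_\tau}d\nu\ge0.$$

Restrict the integral defining $I$ to $\|z\|<\varepsilon$ and use the lower volume bound. This gives $\liminf_{\tau\to0}I(\tau)\ge e^{-2\varepsilon\|w\|}\pi^k$ for every $\varepsilon>0$, which proves Eq. (18).

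Now take $a=\xi$ in Eq. (18), whose right side does not depend on $v$. We have $\mathbb Ee^{\langle\xi,z\rangle}=e^{\|\operatorname{Re}z\|^2/2}\le e^{\|z\|^2/2}$. The upper volume bound then gives

$$\mathbb E\sup_{v\in V}e^{\langle\xi,v\rangle-\|v\|^2}\le\pi^{-k}\int e^{-\|z\|^2/2}\,d\nu\le2^kD.\qquad\square$$

### Proof of Proposition 5.1

PROOF. Let $O$ be an orthogonal matrix with last row $d^{-1/2}(1,\dots,1)$. For every task, take

$$X_i^\top=\Phi=\gamma\operatorname{diag}(1,\dots,1,\tau)\,O,\qquad \tau>0.$$

The diagonal entries of $\Phi^\top\Phi$ are equal, and we choose $\gamma>0$ to make them one. Arrange the means, noises and responses in $d\times m$ matrices $F$, $\Delta$ and $Y$. The subscript $0$ denotes the first $d-1$ rows. Let $F_0=0$, and let the last row of $F$ have norm $\Lambda$, where $\Lambda$ is so large that

$$\mathbb E\min(\|\Delta_0\|_F^2,\Lambda^2)>m(d-1)/2.$$

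Then $\Phi^{-1}F$ has rank one, and the law of $Y$ does not depend on $\tau$.

Let $W=L+S$ for a solution of Eq. (2). Put $E=Y-\Phi W$ and $b=T\min(\alpha,\beta)/2$. By the optimality conditions, $\Phi^\top E$ has operator norm at most $T\alpha/2$ and column norms at most $T\beta/2$. Hence $\gamma\|E_0\|_F\le\|\Phi^\top E\|_F\le\sqrt m\,b$. Comparison with $L=S=0$ gives $b\|W\|_F\le\|Y\|_F^2/2$. The last row $\ell$ of $\Phi W$ has norm at most $\gamma\tau\|W\|_F$. Therefore

$$\|E_0\|_F\,\|\ell\|\le\varepsilon_\tau^2,\qquad \varepsilon_\tau=(\tau\sqrt m/2)^{1/2}\|Y\|_F.$$

One of the two factors on the left is at most $\varepsilon_\tau$. It follows that

$$\|\Phi W-F\|_F\ge\min(\|\Delta_0\|_F,\Lambda)-\varepsilon_\tau.$$

The right side does not depend on $\alpha$ or $\beta$, and $\varepsilon_\tau\to0$ as $\tau\to0$. Fatou's lemma, applied to the square of its positive part, proves the claim for small $\tau$. □
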